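# Nearly Tight Approximation Bounds for Adaptive Parallel Task Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform that hands out questions in parallel rounds can use early votes to decide where later ones go. If the assignment is fixed in advance, the expected information gain is submodular and can be approximated within a constant factor. We determine how much of this guarantee survives adaptivity. Our setting has independent binary questions whose less likely answer has prior probability at least $p$, a known accuracy for every worker–question pair, and $T$ rounds with known worker pools. For every fixed $p$ and $T$, we give a polynomial-time router that is within a factor $O\big((\ln\frac1p)^{1-1/T}\big)$ of the best adaptive policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is optimal up to $O\big((\ln\ln\frac1p)^4\big)$. The hard instances use equally difficult questions, two skill levels, eligibility lists, and pools that change between rounds. With eligibility lists, a factor independent of $p$ is ruled out even for a static pool and two rounds.

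## Introduction

Volunteer platforms choose which question each worker sees, and they cannot ask one worker to wait while another responds. Bragg, Kolobov, Mausam, and Weld (2014) formalized this as *parallel task routing*. In each of $T$ rounds the platform gives one question to every available worker, aiming to maximize the expected information gained about the answers. They showed that a greedy assignment is within a factor of 2 of optimal when the whole assignment is fixed offline. Their best empirical results, however, came from an adaptive router, JUGGLER$_{\mathrm{AD}}$, which replans after every round. Information gain is not adaptive submodular, and they obtained no guarantee for the adaptive problem.

One might hope that some efficient router achieves a constant factor here too. We show that none does under a standard complexity assumption, and we identify what can be achieved instead. The answer depends on the number of rounds and on how rare an answer can be, a natural parameter for projects that search for unusual objects.

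Let $p$ be a lower bound on the prior of each answer to each binary question, and let $K=\ln(1/p)$. We assume that accuracies and worker pools are known, and we allow the accuracy to depend arbitrarily on the worker–question pair.

- **Algorithm (Theorem 1).** A randomized router is within a factor $O(K^{1-1/T})$ of the best adaptive policy. It runs in polynomial time for each fixed $p$ and $T$. With two rounds the factor is $O(\sqrt K)$, whereas offline and myopic routing can both lose $\Omega(K/\ln K)$.
- **Hardness (Theorem 2).** For $T\ge2$ and small $p$, approximating the optimum within $cK^{1-1/T}/\ln^4K$ is NP-hard, where $c>0$ is an absolute constant. This uses changing pools. For a static pool and two rounds, the factor $cK^{1/3}/\ln K$ is NP-hard.

The exponent $1-1/T$ comes from screening. A rare answer is best found by passing only promising questions on to scarce workers. Suppose a question's screening plan gathers $L_t$ nats of evidence by round $t$. If competition takes away much more than a $1/L_{t-1}$ fraction of its earlier votes, a true positive may no longer reach round $t$. An efficient router can protect a $1/L_{t-1}$ fraction of the questions from such losses, and each of them then collects about $L_t$ nats. When $L_T=K$, one of the ratios $L_t/L_{t-1}$ (with $L_0=1$) is at least $K^{1/T}$. The hardness proof shows that protecting substantially more questions amounts to solving a set packing problem.

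## Problem Definition

Each question $q\in\mathcal Q$ has an answer $A_q\in\{0,1\}$. The answers are independent, and are named so that $p_q=\Pr(A_q=1)\le1/2$. We fix a rational $p\le1/10$ with $p_q\ge p$ for all $q$, and write $K_q=\ln(1/p_q)\le K$.

The vote of worker $w\in\mathcal W$ on question $q$ is correct with a known rational probability $a_{qw}\in[1/2,1)$, whichever answer is true. Votes are independent given the answers. Each worker votes on a question at most once, so we may imagine all potential votes drawn in advance. We call $w$ *ineligible* for $q$ if $a_{qw}=1/2$.

Bragg et al. derive $a_{qw}$ from a skill and a difficulty. Their algorithms also take as input the set of pairs that remain available, and unavailable pairs correspond to our ineligible ones.

The input lists the pool $\mathcal P_t\subseteq\mathcal W$ for each round $t\le T$. A *slot* is a pair $(w,t)$ with $w\in\mathcal P_t$. Before each round, a *router* assigns each slot of that round to at most one question, using the votes from earlier rounds. Allowing idle slots is harmless: an idle worker can be given any remaining question, with the vote set aside until that pair is requested.

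### Optimization Criterion

The *gain* of a router is the expected reduction in the joint entropy of the answers, and $\mathrm{OPT}$ is the largest gain of any router. Logarithms are natural. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

For a fixed question, $\Pr_a$ and $\mathbb E_a$ refer to the law given $A_q=a$. A vote has *log-odds* $\Lambda=\ln\frac{a_{qw}}{1-a_{qw}}$ and log-likelihood ratio $\ell=\pm\Lambda$ in favor of answer 1. Its *mass* is $\mu=\mathbb E_1\ell=\Lambda\tanh(\Lambda/2)$. For an absolute constant $\kappa$,

$$\Lambda-1\le\mu\le\Lambda,\qquad \operatorname{Var}_1\ell=\frac{2\mu\Lambda}{\sinh\Lambda},\qquad \mathbb E_1e^{-\ell/2}\le e^{-\mu/4},\qquad \mathbb E_0e^{2\ell}=\mathbb E_1e^{\ell}\le e^{\kappa\mu}.\tag{1}$$

The third relation follows from $\mathbb E_1e^{-\ell/2}=1/\cosh(\Lambda/2)$ and $\ln\cosh z\ge\frac z2\tanh z$. The fourth holds because $\mathbb E_1e^\ell=2\cosh\Lambda-1$, and $\ln(2\cosh\Lambda-1)/\mu$ is continuous with finite limits at $0$ and $\infty$.

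### Plans for a Single Question

A *plan* $\pi$ for $q$ requests, in each round $t$, a set of workers from $\mathcal P_t$ whom it has not used before. The set depends only on earlier votes on $q$. A randomized plan is a mixture of deterministic ones.

Let $I(\pi)$ be the information that $\pi$ gains about $A_q$, and let $\mu_t$ be the total mass it requests through round $t$. Note that $\mu_t$ is known before the votes of round $t$ are seen. The *worth* of the plan and its *load* on a slot $s$ are

$$V(\pi)=p_q\,\mathbb E_1\min(\mu_T,K_q),\qquad \operatorname{load}(\pi,s)=\Pr\nolimits_0(\pi\text{ requests }s).$$

For a history $\nu$ of votes, $\mu(\nu)$ denotes their total mass.

Take any router, and fix its coins together with the answers and potential votes of all questions other than $q$. The router then treats $q$ according to a deterministic plan $\pi_q$, which is independent of the answer and votes of $q$. The posterior factors over questions, so the gain is $\sum_q\mathbb E\,I(\pi_q)$. Since each slot is used at most once and $1-p_q\ge1/2$,

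$$\sum_q\mathbb E\operatorname{load}(\pi_q,s)\le2\quad\text{for every slot }s.\tag{2}$$

**Lemma 1.** *Every plan satisfies $I(\pi)=\Theta(V(\pi))$.*

*Proof.* It suffices to treat deterministic plans. Write $m=\min(\mu_T,K_q)$.

*Upper bound.* Cut the plan just before the first round with $\mu_t>K_q$. Let $\nu$ be the history at the cut, or the whole history if there is no cut, and let $\ell$ be its log-likelihood ratio. The information in $\nu$ is at most $p_q\,\mathrm{KL}(\Pr_1\|\Pr_0)=p_q\mathbb E_1\mu(\nu)$.

At a cut history put $\alpha=p_q\Pr_1(\nu)$ and $\beta=(1-p_q)\Pr_0(\nu)$. The remaining entropy, weighted by the probability of $\nu$, is

$$\alpha\ln(1+\beta/\alpha)+\beta\ln(1+\alpha/\beta)\le\alpha\big(1+K_q+\max(-\ell,0)\big).$$

Now $\max(-\ell,0)\le1+(e^{-\ell}-1+\ell)$, and the last bracket is nonnegative with $\mathbb E_1$-mean $\mathbb E_1\mu(\nu)$. Using $K_q\ge\ln2$,

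$$I(\pi)\le p_q\big[2\,\mathbb E_1\mu(\nu)+(2+K_q)\Pr\nolimits_1(\text{cut})\big]\le6V(\pi).$$

*Lower bound.* Let $\ell$ now refer to the whole history. Set $R=e^{-\ell/2}$, $Y=p_q+(1-p_q)R^2$ and $\phi=Y-1-\ln Y$. Then $\mathbb E_1R^2=\mathbb E_1Y=1$, and $\phi\ge(\sqrt Y-1)^2\ge(R-1)^2/16$. Keeping only the term of the mutual information that belongs to answer 1 gives

$$I(\pi)\ge p_q\mathbb E_1[-\ln Y]=p_q\mathbb E_1\phi\ge\frac{p_q}{16}\,\mathbb E_1(R-1)^2.\tag{3}$$

Applying (1) round by round gives $\mathbb E_1[Re^{m/4}]\le1$. Hence

$$\mathbb E_1\big[R(e^{m/4}-1)\big]\le1-\mathbb E_1R=\tfrac12\mathbb E_1(R-1)^2\le8\,\mathbb E_1\phi.$$

If $R\ge\frac12e^{-m/8}$, then $R(e^{m/4}-1)\ge\sinh(m/8)\ge m/8$. Otherwise $\phi\ge1/64$ and $Y\le2e^{-m/4}$, so $m\le4\phi+8\le516\phi$. Together these give $\mathbb E_1m\le580\,\mathbb E_1\phi$. □

## Offline Allocation

We use the greedy method of Bragg et al., applied to worth. For a set $S$ of slots, let $F_q(S)$ be the worth of asking its distinct workers about $q$. This function is monotone and submodular. Give each slot $s$ in turn to a question whose $F_q$ increases the most, and call the increase $\gamma_s$. Let $S_q$ be the final set for $q$, and put $\mathrm{OFF}=\sum_qF_q(S_q)=\sum_s\gamma_s$. By Lemma 1, this assignment gains $\Theta(\mathrm{OFF})$.

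Submodularity gives $F_q(S)\le F_q(S_q)+\sum_{s\in S}\gamma_s$ for every $S$. Apply this to the slots requested by $\pi_q$ under answer 0, and use (2). The plans of any router then satisfy

$$\sum_qp_q\,\mathbb E\big[\mathbb E_0\min(\mu_T,K_q)\big]\le3\,\mathrm{OFF}.\tag{4}$$

Offline routing alone can be far from optimal. So can *myopic* routing, which, like JUGGLER$_{\mathrm{AD}}$, considers only the gain of the next round.

**Example.** Let $b=\lceil K\rceil$. There are $b$ target questions and $b$ decoys, all with prior $p$. Round 1 has $b$ workers. Worker $i$ has log-odds $\ln b$ on target $i$ and $\ln2b$ on decoy $i$. Round 2 has one expert, with log-odds $\ln\lceil3/p\rceil\in[K+1,K+2]$ on every target. All other pairs are ineligible.

One router screens the targets and calls the expert if exactly one receives a positive vote. A target with answer 1 then reaches the expert with constant probability, so $\mathrm{OPT}=\Omega(pbK)$. Every offline assignment has worth at most $p(b\ln2b+K+2)$. A myopic router sends the first-round workers to the decoys, must place the expert blindly, and obeys the same bound. Both lose a factor $\Omega(K/\ln K)$.

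## Adaptive Allocation

**Theorem 1.** *In the model above, there is a randomized router with gain $\Omega(\mathrm{OPT}/K^{1-1/T})$. For each fixed $p$ and $T$, it runs in polynomial time.*

We relax the slot constraints, solve the relaxation approximately, and then resolve the conflicts between questions.

### A Fractional Relaxation

A *fractional routing* assigns weights $y_{q\pi}\ge0$ to plans, subject to

$$\sum_\pi y_{q\pi}\le1\ \text{ for each }q,\qquad\sum_{q,\pi}y_{q\pi}\operatorname{load}(\pi,s)\le1\ \text{ for each }s.$$

Its worth is $V(y)=\sum y_{q\pi}V(\pi)$. It is *$\delta$-substantial* if every plan in its support has $V(\pi)\ge\delta p_q$. This condition will turn additive errors into relative ones.

Fix $\delta=c_0/K$. The absolute constant $c_0$ is small enough that $\delta\le\ln2$ and every vote of mass at most $\delta$ has $e^\Lambda\le2$.

**Lemma 2.** *Some $\delta$-substantial fractional routing $y$ satisfies $\mathrm{OPT}=O(\mathrm{OFF}+V(y))$.*

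*Proof.* Consider a deterministic plan $\pi$ for $q$, and put $\eta=\mathbb E_0\min(\mu_T,\delta)$. Let $\nu$ be the history just before the first round with $\mu_t>\delta$, and call it *live*. If there is no such round, let $\nu$ be the whole history. Then $\mu(\nu)\le\delta$, $\mathbb E_0\mu(\nu)\le\eta$ and $\Pr_0(\text{live})\le\eta/\delta$. For $X=\Pr_1(\nu)/\Pr_0(\nu)$, we claim that

$$\Pr\nolimits_1(X>8)=O(\delta\eta).\tag{5}$$

Reveal the votes of $\nu$ one at a time. Under answer 0, the running likelihood ratio is a martingale. Let $X'$ be its value when it first reaches 2 or more, or its final value if it never does. Then $X'\le4$.

Summing conditional variances with (1) gives $\mathbb E_0(X'-1)^2=O(\eta)$, so $\Pr_0(X'\ge2)=O(\eta)$. Given the votes up to that moment, $(X-X')^2$ has mean at most $16(e^{\kappa\delta}-1)=O(\delta)$. If $X>8$, then $X'\ge2$ and $X\le(X-X')^2$. Therefore $\Pr_1(X>8)=\mathbb E_0[X;X>8]=O(\delta\eta)$, proving (5).

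For live $\nu$, let $\pi_\nu$ be the plan that idles during the rounds of $\nu$ and then continues as $\pi$ would after $\nu$. Splitting according to whether $X>8$,

$$V(\pi)\le p_qK\Pr\nolimits_1(X>8)+8p_q\eta+8\sum_{\nu\text{ live}}\Pr\nolimits_0(\nu)V(\pi_\nu).$$

The first term is $O(p_q\eta)$. Plans with $V(\pi_\nu)<\delta p_q$ contribute at most $p_q\eta$ to the sum, so we discard them. The remaining plans, weighted by $\Pr_0(\nu)$, have total weight at most 1 and load no slot more than $\pi$ does.

Apply this to the plans $\pi_q$ of an optimal router, average over them, and halve the weights. By (2), the result is a fractional routing. By (4), the terms $p_q\eta$ total at most $3\,\mathrm{OFF}$. Lemma 1 completes the proof. □

### Solving the Relaxation

**Lemma 3.** *For fixed $p$ and $T$, one can compute in polynomial time a $(\delta/16)$-substantial fractional routing $y'$ such that $V(y')=\Omega(V(y))$ for every $\delta$-substantial $y$. Its plans can be executed in polynomial time.*

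*Proof.* The parameters $M,\beta,\theta$ below depend only on $p$ and $T$.

*Bounding the branching.* A *bucket plan* is a rooted tree with at most $T$ levels, in which the children of each node have distinct integer labels in $[-M,M]$. A node $v$ on level $t$ carries a set $S_v\subseteq\mathcal P_t$, and the sets along any path are disjoint. At $v$ the plan asks $S_v$ and computes the total log-likelihood ratio $\ell$ of these votes. It then draws $j=\lfloor T\ell+U\rfloor$, with $U$ uniform on $[0,1]$. It moves to child $j$, or stops if there is no such child.

Given a deterministic plan $\pi$, imitate it as follows. After each round, compute $j$. Draw a substitute outcome for that round from its $\Pr_1$-law conditional on $j$, and continue as $\pi$ would on the substitute. Under answer 1 the requests have their original law. Outcomes compatible with the same $j$ differ in $\ell$ by at most $2/T$. So under answer 0 the probability of each history, and hence each load, grows by a factor of at most $e^2$.

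Stop after any set of mass above $K$, which costs no worth. Also stop if $|j|>M$, or if $j$ has conditional probability below $\beta$ under either answer. A set of mass at most $K$ has $\mathbb E_1\ell^2\le K^2+2K$, and $\Pr_1(j)\le e^{M+1}\Pr_0(j)$ for $|j|\le M$. Choosing $M$ large and then $\beta$ small therefore makes the loss in worth at most $\delta p_q/2$.

Drawing the substitutes in advance expresses the imitation as a mixture of bucket plans. Do this for every plan in $y$, and drop the bucket plans of worth below $\delta p_q/4$. The remaining plans have total worth at least $V(y)/4$ and total loads at most $e^2$.

*Grouping plans into types.* Call a vote *weak* if $\Lambda\le\theta$. Its *rounded mass* is $\min(\mu,K+2)$ rounded up to a multiple of $\theta^2/|\mathcal W|$, and we use the same definition for votes that are not weak. The *signature* of a set records:

- its total rounded mass;
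- the total rounded mass of its weak votes;
- its number of votes with $\Lambda$ in each interval of length $\theta^3$ in a partition covering $(\theta,K+2]$.

Signatures add over disjoint sets and take polynomially many values.

Take two sets with the same signature and rounded mass at most $K+1$. We claim that their laws of $\ell$ are within $O(K^2\theta)$ in Wasserstein-1 distance, under either answer. There are $O(K/\theta^2)$ votes that are not weak, and they can be paired at distance $O(K\theta^3)$ each.

For the weak votes we use the mean central limit theorem (Goldstein 2010): a sum of independent variables, each within $h$ of its mean, is within Wasserstein-1 distance $h$ of the Gaussian with the same mean and variance. Here $h\le2\theta$. The two Gaussians have means within $\theta^2$ and, by (1), variances within $O(K\theta^2)$. This proves the claim.

The probability of a bucket is the expectation of a $T$-Lipschitz function of $\ell$. The two sets therefore have bucket probabilities within $O(TK^2\theta)$.

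The *type* of a bucket plan is its labeled tree together with the signature at each node. There are polynomially many types. Given a cost for placing each worker at each node, dynamic programming finds a cheapest plan of each realizable type. It processes the workers one at a time, keeping the partial signatures as its state. Each worker is placed on a set of nodes in whose rounds the worker is present, with no two on a common path.

*The linear program.* For each realizable type whose internal nodes have rounded mass at most $K+1$, find one representative. Compute rational estimates of its branch probabilities and of $V/p_q$ to within $\theta$, by convolution after rounding the log-odds to a grid of inverse-polynomial spacing. Call these values *nominal*. Keep the type if its nominal branch probabilities are at least $\beta/2$ and its nominal worth is at least $\delta p_q/8$.

For small enough $\theta$, every plan left by the first step has a kept type. Moreover, every plan of a kept type has worth and node probabilities within a factor 2 of the nominal ones.

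Maximize nominal worth over weights on plans of kept types, with nominal loads in the constraints. The dual separation problem asks for the cheapest plan of each type, where placing $w$ at $v$ costs the slot's price times the nominal $\Pr_0$ of reaching $v$. The dynamic program solves this exactly. The ellipsoid method therefore finds an optimum of polynomial support (Grötschel, Lovász, and Schrijver 1988). Its nominal worth is at least $V(y)/(16e^2)$, and halving it gives $y'$. □

### Resolving Contention

Independent plans may request the same slot. Algorithm 1 settles conflicts by random priorities. A question that loses a slot invents the missing vote *as if its answer were 0*. This keeps questions with answer 0 from surviving their screening more often than planned.

**Algorithm 1** Priority routing

> **Input:** a fractional routing $y$.
>
> 1. For each $q$, independently choose plan $\pi$ with probability $y_{q\pi}/2$, and no plan otherwise. Draw $u_q$ uniformly from $[0,1]$, and set $X_q=1$.
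> 2. In each round $t=1,\dots,T$:
>    - Visit the questions that have a plan and satisfy $X_q\le1/p_q$, in increasing order of $u_q$. Give each one the slots it requests that are still free.
>    - Collect the votes. Multiply each $X_q$ by the likelihood ratio of its new real votes.
>    - For each refused request, draw a fake vote from its law under answer 0. Pass both real and fake votes to the plan.

**Lemma 4.** *If $y$ is $(\delta/16)$-substantial, Algorithm 1 gains $\Omega(V(y)/K^{1-1/T})$.*

*Proof.* A question *halts* when $X_q>1/p_q$.

*Blocked slots.* Condition on a question's plan and on the slots taken by the questions ahead of it. It reaches a plan history $\nu$ without halting with probability at most $\Pr_0(\nu)(1-p_q+p_qX_q)\le2\Pr_0(\nu)$. Hence it requests slot $s$ with probability at most $2\operatorname{load}(\pi,s)$.

Now fix $q$, a deterministic plan $\pi$ for it, and its priority $u_q=u$. Let $D$ be the set of slots taken during the whole run by the questions ahead of $q$. This set is independent of the answer and votes of $q$. Each other question is ahead with probability $u$, so the load constraints give

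$$\Pr(s\in D)\le u\quad\text{for every slot }s.\tag{6}$$

*Halting costs a constant factor.* Define the *extended run* of $q$ by ignoring the halting rule. It uses real votes outside $D$ and fake votes inside $D$. Its additional information is at most $\Pr(\text{halt})\ln2\le2p_q\Pr_1(\text{halt})$. At a halt, $R=X_q^{-1/2}<1/\sqrt2$, so by (3) the actual run already gains $\Omega(p_q\Pr_1(\text{halt}))$. The actual run thus gains a constant fraction of what the extended run gains. By Lemma 1, it suffices to bound the worth of the extended run, counting only real votes.

*The plan survives up to mass $1/u$.* Let $x=3\ln K+C$, with $C\ge4$ a large absolute constant, and write $m_t=\min(\mu_t,K_q)$. Suppose $u\le1/x$. Let $t(u)$ be the first round in which $\pi$ has $\mu_t>1/u$, or $T$ if there is none. Let $\nu$ be the history before that round, so that $\mu(\nu)\le1/u$.

Let $\Xi=\Xi(\nu,D)$ be the sum of the log-likelihood ratios of those votes of $\nu$ whose slots lie in $D$. Given $D$ and $A_q=1$, the extended run reaches $\nu$ with probability exactly $\Pr_1(\nu)e^{-\Xi}$. Call $\nu$ *good* if

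$$\mathbb E_D\Xi\le u\big(\kappa\mu(\nu)+x\big)\qquad\text{and}\qquad\mathbb E_De^{-\Xi}\le e^x.$$

By (6), $Z=u^{-1}\mathbb E_D\Xi$ is a sum of the log-likelihood ratios in $\nu$, with a fixed coefficient in $[0,1]$ for each slot. Applying (1) round by round gives $\mathbb E_1e^{Z-\kappa\mu(\nu)}\le1$. Also $\mathbb E_1e^{-\Xi}=1$ for every $D$. By Markov's inequality, $\nu$ is good with $\Pr_1$-probability at least $1-2e^{-x}$.

Fix a good $\nu$, so that $\mathbb E_D\Xi\le\kappa+1$. Let $F$ be the event that $D$ contains at most half of the mass requested through round $t(u)$. By (6) and Markov's inequality, $\Pr(F^c)\le2u\le1/2$. Since $-\Xi\le x+e^{-\Xi-x}$,

$$\mathbb E_D[\Xi;F]=\mathbb E_D\Xi+\mathbb E_D[-\Xi;F^c]\le(\kappa+1)+(2ux+1)\le\kappa+4.$$

Jensen's inequality, conditional on $F$, now gives $\mathbb E_D[e^{-\Xi};F]\ge\frac12e^{-2\kappa-8}$. On $F$, a run that reaches $\nu$ receives real mass at least $\mu_{t(u)}/2$. Summing over good $\nu$, the extended run has worth at least

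$$\tfrac14e^{-2\kappa-8}\,p_q\big(\mathbb E_1m_{t(u)}-2Ke^{-x}\big)\qquad(u\le1/x).\tag{7}$$

For every $u\le1/4$, Markov's inequality also shows that the first round alone yields worth at least $p_qm_1/4$.

*Averaging over priorities.* Along any path of $\pi$, we have $t(u)\ge t$ whenever $u\le1/\max(\mu_{t-1},x)$. Define

$$\Gamma=\max\Big\{m_1,\ \max_{2\le t\le T}\frac{m_t}{\max(\mu_{t-1},x)}\Big\}.$$

Integrating (7) and the first-round bound over $u$ shows that the expected worth is at least $\Omega(p_q\mathbb E_1\Gamma)-O(p_qKe^{-x})$.

We claim that $m_T=O(K^{1-1/T})\,\Gamma$ on every path. This is clear for $T=1$, so let $T\ge2$. For $t\ge2$, either the cap $K_q$ has been reached and $m_t=m_{t-1}$, or $m_t\le\Gamma\max(m_{t-1},x)$. There are three cases.

- If $\Gamma\le1$, induction gives $m_T\le\Gamma x$, and $x=O(\sqrt K)$.
- If $\Gamma\ge K^{1/T}/e$, the claim follows from $m_T\le K$.
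- Otherwise induction gives $m_T\le\Gamma^{T-1}\max(\Gamma,x)$, so
$$m_T/\Gamma\le K^{1-1/T}\max\big(1,\ xe^{2-T}K^{-1/T}\big).$$
The last factor is $O(1)$, because $e^TK^{1/T}\ge e^{2\sqrt{\ln K}}=\Omega(x)$.

Thus a question with plan $\pi$ gains at least $\Omega(V(\pi)/K^{1-1/T})-O(p_qKe^{-x})$. By linearity, this also holds for randomized plans. The constant in the first term is $\Omega(1/C)$, while the second term is $O(e^{-C}p_q/K^2)$. Since $V(\pi)\ge c_0p_q/(16K)$, a large enough $C$ makes the second term at most half the first. Summing with weights $y_{q\pi}/2$ proves the lemma. □

*Proof of Theorem 1.* Toss a fair coin. On heads, use the offline assignment. On tails, run Algorithm 1 on the routing $y'$ from Lemma 3. By Lemmas 1 and 4, the gain is $\Omega(\mathrm{OFF}+V(y')/K^{1-1/T})$. By Lemmas 2 and 3, this is $\Omega(\mathrm{OPT}/K^{1-1/T})$. □

## Hardness of Adaptive Allocation

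**Theorem 2.** *There are absolute constants $c,p_0>0$ such that, for every fixed rational $p\le p_0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor*

*(a) $\dfrac{c\,K^{1-1/T}}{\min(T,\ln K)^2\,\ln^2K}$, for every fixed $T\ge2$, when pools may change between rounds;*

*(b) $cK^{1/3}/\ln K$, when $T=2$ and the pool is static.*

*This holds even if all priors equal $p$ and each worker has one of two accuracies, which applies to all questions for which that worker is eligible. No randomized polynomial-time router achieves these factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### A Packing Gap

We need the set packing hardness of Hazan, Safra, and Schwartz (2006) in a form where the packing covers every element. To obtain that form, we apply their construction to Label Cover.

An instance of Label Cover is a bipartite graph, a set of $r$ labels, and a set of allowed label pairs for each edge. The following is standard (Arora et al. 1998; Raz 1998; Feige 1998). For every $\varepsilon\in(0,1/3]$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\varepsilon$ fraction. This holds with $r\le\varepsilon^{-O(1)}$ and with degrees bounded by a function of $\varepsilon$.

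**Lemma 5.** *For every $g\ge1$ there are an integer $k=O(g\ln2g)$ and a polynomial-time reduction from SAT to $k$-uniform hypergraphs with $kN$ vertices, with the following property. A satisfiable formula yields a perfect matching, of $N$ edges. An unsatisfiable formula yields no matching with more than $N/g$ edges.*

*Proof.* Take $\varepsilon=1/(3g)$ and $d=\lceil(2/\varepsilon)\ln(3er/\varepsilon)\rceil$. For a Label Cover vertex of degree $\Delta$, create the ground set $[\Delta]\times[d]$. Choose independent random permutations $\sigma_{a,j}$ of $[\Delta]$, one for each label $a$ and each $j\in[d]$. Define the blocks

$$B(i,a)=\{(\sigma_{a,j}(i),j):j\in[d]\}.$$

For each label, its $\Delta$ blocks partition the ground set.

Fix a family of $n$ pairs $(i,a)$, of which $n_a$ have label $a$. Suppose more than $\varepsilon\Delta$ of them do not have the most common label. Then $\sum_{a<a'}n_an_{a'}\ge\varepsilon\Delta n/2$. Exposing the permutations one label at a time shows that the blocks are pairwise disjoint with probability at most

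$$\exp\Big(-\frac d\Delta\sum_{a<a'}n_an_{a'}\Big)\le e^{-\varepsilon dn/2}.$$

There are at most $\binom{\Delta r}{n}\le(er/\varepsilon)^n$ such families. The probability that any of them has disjoint blocks is thus at most $\sum_{n\ge1}3^{-n}<1$. As $\Delta$ and $r$ are bounded, exhaustive search finds permutations for which none does.

For each of the $N$ Label Cover edges and each allowed label pair, form a hyperedge from the corresponding blocks at its two endpoints. Then $k=2d$, and there are $kN$ vertices. A labeling that satisfies every edge gives a perfect matching.

Conversely, given a matching, assign each Label Cover vertex the most common label among its used blocks. At most $2\varepsilon N$ hyperedges use a block with another label. The rest correspond to distinct satisfied edges, of which there are at most $\varepsilon N$ in the unsatisfiable case. □

### A Screening Cascade

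*Proof of Theorem 2.* We begin with (a). We may assume $T\le\lceil\ln K\rceil$, since later rounds can have empty pools and $K^{1-1/\lceil\ln K\rceil}\ge K/e$.

*Construction.* For a large absolute constant $C_1$, put

$$b=\lceil K\rceil,\qquad G=\Big(\frac{K}{C_1T\ln^2K}\Big)^{1/T}.$$

For small $p_0$ we have $G\ge1$. For each $t<T$, apply Lemma 5 to the same formula with $g_t=G^t$. This gives a $k_t$-uniform hypergraph $H_t$ with $k_t\ln b\le C_1G^t\ln^2K$. In particular, $\sum_{t<T}k_t\ln b\le K$.

Let $H_T$ consist of $N_T$ singleton edges, with $k_T=1$. Taking disjoint copies preserves both properties in Lemma 5. We can therefore choose $N_T$, and the number of copies of each $H_t$, so that $H_t$ has $k_tN_t$ vertices and

$$N_{t+1}=N_t\,b^{-k_t}.$$

The pool $\mathcal P_t$ is the vertex set of $H_t$. There is one question, of prior $p$, for each tuple $(e_1,\dots,e_T)$ in which $e_t$ is an edge of $H_t$. A worker in $\mathcal P_t$ is eligible for this question exactly when the worker lies in $e_t$. Workers in rounds $t<T$ are *screeners*, with log-odds $\ln b$. Workers in round $T$ are *experts*, with log-odds $\ln\lceil3/p\rceil$ and hence mass in $[K,K+2]$. For fixed $p$ and $T$, the instance has polynomial size.

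By Lemma 1, it suffices to bound the total worth of a router's plans.

*Satisfiable formulas.* Fix a perfect matching in each $H_t$, with its edges numbered from 0. For $0\le i<N_1$, select the question whose $t$-th edge is edge $i\bmod N_t$ of the $t$-th matching. Activate each selected question independently with probability $\alpha=1/(4T)$.

In round $t$, each active question requests all of $e_t$. It receives these workers if no other question requests the same edge. It remains active only if it receives them and they all vote 1.

Condition on a selected question having answer 1. Its potential screener votes are all 1 with probability at least $1-\sum_{t<T}k_t/b\ge1/2$. At most $N_1/N_t$ other selected questions share its edge $e_t$. Each of these is activated, and has all its potential votes in $e_1,\dots,e_{t-1}$ equal to 1, with probability at most

$$\alpha(p+N_t/N_1)\le2\alpha N_t/N_1.$$

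So, independently of its own votes, our question has no potential competitor in any round with probability at least $1-2\alpha T=1/2$. It reaches its expert with probability at least $\alpha/4$. The total worth is therefore at least

$$pKN_1/(16T).\tag{8}$$

*Unsatisfiable formulas.* Consider any router. Call a question *complete through round $t$* if it has received every worker of $e_1,\dots,e_t$.

Let $\omega_{qt}$ be the posterior probability of $A_q=1$ before round $t$, divided by $p$. For any quantity $Z$ determined before the votes of round $t$ are seen,

$$\mathbb E[Z\mid A_q=1]=\mathbb E[\omega_{qt}Z].$$

The ratio $\omega_{qt}$ is at most twice the likelihood ratio, and each eligible screener vote multiplies the likelihood ratio by at most $b$. Hence $\omega_{qt}\le2N_1/N_t$ always. If $q$ is incomplete through round $t-1$, then $\omega_{qt}\le2N_1/(bN_t)$.

For $t<T$, the questions complete through round $t$ have disjoint edges $e_t$, so there are at most $N_t/g_t$ of them. It follows that

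$$\sum_q\Pr(q\text{ complete through }t\mid A_q=1)\le2N_1/g_t.\tag{9}$$

Let $B_t$ be the sum over $q$ of the expected number of eligible votes that $q$ receives in round $t$, given $A_q=1$. For $t\ge2$, a question complete through round $t-1$ receives at most $k_t$ such votes. The incomplete questions together receive at most $k_tN_t$. By (9) and $g_{t-1}\le b$,

$$B_t\le\frac{2k_tN_1}{g_{t-1}}+\frac{2N_1}{bN_t}\,k_tN_t\le\frac{4k_tN_1}{g_{t-1}}.\tag{10}$$

With $g_0=1$, the final bound also holds for $t=1$. The total worth is therefore at most

$$4pN_1\Big(\sum_{t<T}\frac{k_t\ln b}{g_{t-1}}+\frac{K+2}{g_{T-1}}\Big)=O\Big(\frac{pKN_1}{G^{T-1}}\Big).$$

Comparing with (8) gives a gap of $\Omega(G^{T-1}/T)=\Omega\big(K^{1-1/T}/(T^2\ln^2K)\big)$. This proves (a).

*A static pool.* For (b), use the same construction with $T=2$ and $g_1=g=K^{1/3}/\ln K$, so that $k=k_1=O(K^{1/3})$. Make every worker available in both rounds. The lower bound (8) still holds for satisfiable formulas.

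For unsatisfiable formulas, at most $N_2\le N_1/g$ questions meet their expert in round 1, and each has worth at most $pK$. The other questions have three sources of worth:

- Expert votes in round 2 obey (10) and contribute $O(pKN_1/g)$.
- At most $kN_1$ questions meet an eligible screener in round 1. Each collects screener mass at most $k\ln b$ over both rounds.
- The remaining questions have $\omega_{q2}=1$, so their screener votes contribute at most $pkN_1\ln b$.

The total is $O\big(pN_1(K/g+k^2\ln b)\big)=O(pKN_1/g)$, which gives the gap $\Omega(g)$.

Finally, the gain of a polynomial-time router can be estimated by simulation. The realized entropy reduction is at most $|\mathcal Q|\ln2$ in absolute value, and the two cases differ by $\Omega(p)$. A router achieving either factor would therefore place SAT in BPP. □

## Related Work

The offline guarantee of Bragg et al. (2014) combines the submodularity of information gain (Krause and Guestrin 2005) with greedy maximization under a matroid constraint (Fisher, Nemhauser, and Wolsey 1978). The algorithm of Vondrák (2008) raises the guaranteed fraction to $1-1/e$. Adaptive submodularity (Golovin and Krause 2011) and its batched versions (Esfandiari, Karbasi, and Mirrokni 2021) do not apply to noisy votes. Chen et al. (2015) give noise-dependent guarantees for greedy information maximization with one test at a time. We know of no published approximation guarantee against the optimal adaptive parallel router, and of no published superconstant hardness result for this problem.

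Other work on adaptive crowdsourcing studies labeling accuracy. Ho, Jabbari, and Vaughan (2013) use online primal-dual methods, and Khetan and Oh (2016) characterize the trade-off between budget and error. Hu and Frazier (2016) bound the Bayes-optimal policy for homogeneous workers by Lagrangian relaxation. Exponents that depend on the number of rounds also occur in stochastic covering (Agarwal, Assadi, and Khanna 2019), where they compare few rounds with full adaptivity. Here the router and the optimum have the same rounds, and the loss is computational.

Several of our tools are borrowed. Relaxations over single-item policies follow Guha and Munagala (2007), and dynamic programming over signatures follows Li and Yuan (2013) and Fu, Li, and Xu (2018). Random priorities are standard in contention resolution (Adamczyk and Włodarczyk 2018), and simulating an unavailable observation is a familiar device in stochastic probing. Repeated screening for rare signals appears in distilled sensing (Haupt, Castro, and Nowak 2011). The gadget in Lemma 5 is that of Hazan, Safra, and Schwartz (2006). The new ingredients are the analysis of how much evidence survives contention (Lemma 4) and the cascade of packing instances that nearly matches it.

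## Conclusions and Future Work

For binary questions with known pairwise accuracies and known, changing pools, the best polynomial-time approximation factor at each fixed $p$ and $T$ is $(\ln\frac1p)^{1-1/T}$, up to a power of $\ln\ln\frac1p$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The constant-factor guarantee of offline routing therefore cannot be extended to arbitrary priors by a better analysis or a better algorithm. Planning ahead does, however, improve on myopic routing by an unbounded factor, already with two rounds.

Three questions remain. The degree of the polynomial in Lemma 3 depends on $p$ and $T$, so a practical router needs a faster way to find plans. For a static pool and two rounds, our bounds place the exponent between $1/3$ and $1/2$. Finally, the hardness proof uses eligibility lists, so it does not cover instances in which every pair is available and accuracy depends only on one skill and one difficulty.
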